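\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bH}{\mathbf H}
\newcommand{\Jsoc}{\mathcal J_{soc}^{(N)}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality in Linear-Quadratic\\ Delayed Mean-Field Social Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear-quadratic (LQ) team of $N$ agents of finitely many types, with delays in state and control, is considered. Nie, Wang and Wu derived a decentralized strategy from a consistency condition (CC) system and bounded its loss per agent by $O(N^{-1/2}+\epsilon_N)$, where $\epsilon_N$ is the error in the type frequencies. We give a short proof under their assumptions: bounded deterministic coefficients, nonnegative state weights, uniformly positive control weights, positive limiting frequencies, and initial states that are i.i.d.\ within each type. The CC system and the optimality system of the team are shown to be one linear equation, written with two different orthogonal projections. Convexity makes this equation uniquely solvable and stable, and a variance computation compares the projections. The argument needs no smallness condition and gives the sharp rate $O(N^{-1}+\epsilon_N^2)$.
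\end{abstract}

\section{Introduction}

This section fixes the notation, reviews earlier work and states the problem.

\subsection{Notation}

Fix a horizon $T>0$ and delays $\delta,\theta>0$. A complete probability space carries a standard Brownian motion $(W_1,\dots,W_N)$ and, independent of it, initial states $(\xi_1,\dots,\xi_N)$. Let $\mathcal F^i=(\mathcal F^i_t)$ be the augmented filtration generated by $\xi_i$ and $W_i$, and let $\mathcal F_t=\bigvee_i\mathcal F_t^i$. We write $f^{(N)}=\frac1N\sum_if_i$. The transpose of a matrix is marked by $\top$ and the adjoint of an operator by $*$. Constants $C$ never depend on $N$.

For a filtration $\mathcal G$, let $L^2_{\mathcal G}(0,T;\mathbb R^r)$ be the space of square-integrable progressively measurable processes. On this space the delay by $h>0$ is a contraction. It and its adjoint are given by
\[
(\tau_hf)(t)=f(t-h)1_{\{t\ge h\}},\qquad (\tau_h^*f)(t)=\E[f(t+h)\mid\mathcal G_t]\,1_{\{t\le T-h\}}.
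\]
If $f$ is $\mathcal F^i$-adapted, then $\mathcal G=\mathcal F^i$ and $\mathcal G=\mathcal F$ give the same $\tau_h^*f$, because the increments of $W_i$ after $t$ are independent of $\mathcal F_t$.

\subsection{Motivation}

In a mean-field team, many weakly coupled agents minimize the sum of their costs. The exact optimum uses the information of the whole population, so one looks for nearly optimal strategies that use only individual information. Huang, Caines and Malham\'e \cite{HCM} found such strategies by person-by-person optimality, that is, by perturbing one agent at a time. For later developments of this method see \cite{FHH,FM}. For models without delay there is also a direct approach, which decouples the $N$-agent problem by Riccati equations \cite{WZ,HY}. In this way Huang and Yang \cite{HY} obtained a loss of $O(1/N)$ per agent.

With delays the adjoint equations become anticipated backward equations \cite{PY,CW}. Nie, Wang and Wu \cite{NWW} carried the person-by-person method over to this setting. Their main result, \cite[Theorem 4.1]{NWW}, is the asymptotic optimality of the resulting strategy. Its proof splits the variation of the social cost in one agent's control into a principal part and twelve error terms, which are controlled by six lemmas. The CC system that defines the strategy is solved separately, by a discounting method that requires small coupling coefficients \cite[Theorems 3.2 and 3.3]{NWW}. We know of no other proof for this model. Our aim is to replace both parts by one elementary statement, Theorem \ref{stab} below.

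The ideas we combine are classical. Treating an LQ cost as a quadratic form on a Hilbert space, and solving the optimality system by convexity, follows \cite[Chapter 6]{YZ} and, for mean-field equations, \cite{Y}. Comparing $N$ agents with independent copies of a limit system is the coupling of Sznitman \cite{S}. For Pontryagin systems of convex mean-field control without delay it is used by Carmona and Delarue \cite{CD} and by Jackson and Lacker \cite{JL}; these works are the closest to ours in method. Solvability results for related delayed mean-field systems are in \cite{FZ,W}. None of these results is used in our proofs. Besides elementary inequalities, we need only It\^o's product rule and the martingale representation theorem.

\subsection{Problem Formulation}

Agent $\mathcal A_i$ has a type $k_i\in\{1,\dots,K\}$, a state in $\mathbb R^n$ and a control in $\mathbb R^d$. Its dynamics are
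\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i={}&\big[A_{k_i}x_i+\hat A_{k_i}x_i(t-\delta)+\tilde Ax^{(N)}(t-\delta)+Bu_i+\hat Bu_i(t-\theta)\\
&\quad+\tilde Bu^{(N)}(t-\theta)\big]dt+\big[Du_i+\hat Du_i(t-\theta)\big]dW_i,\\
x_i(0)={}&\xi_i,\qquad x_i=x^0\text{ on }[-\delta,0),\qquad u_i=u^0\text{ on }[-\theta,0).
\end{aligned}\right.
\end{equation}
With $|z|_Q^2=z^\top Qz$, the social cost is $\Jsoc=\sum_i\mathcal J_i$, where
\begin{equation}\label{cost}
\begin{aligned}
\mathcal J_i(u)=\frac12\E\Big\{\int_0^T\Big[&|x_i-Sx^{(N)}|_Q^2+|x_i(t-\delta)-\tilde Sx^{(N)}(t-\delta)|^2_{\tilde Q}\\
&+|u_i|^2_{R_{k_i}}+|u_i(t-\theta)|^2_{\tilde R_{k_i}}\Big]dt+|x_i(T)-\Gamma x^{(N)}(T)|_G^2\Big\}.
\end{aligned}
\end{equation}
Put $\mathcal I_k=\{i:k_i=k\}$ and $\pi_k^{(N)}=|\mathcal I_k|/N$. The following assumptions are in force throughout.
\begin{description}
\item[(A1)] For a probability vector $\pi$ with positive entries, $\epsilon_N:=\max_k|\pi_k^{(N)}-\pi_k|\to0$.
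\item[(A2)] For each $k$, the $\xi_i$ with $i\in\mathcal I_k$ are independent copies of a square-integrable variable $\xi^{(k)}$. The paths $x^0,u^0$ are deterministic and square-integrable.
\item[(A3)] The matrices in \eqref{state} are bounded measurable deterministic functions of $t$.
\item[(A4)] So are the matrices in \eqref{cost}, with $G,\Gamma$ constant and $\tilde Q,\tilde S,\tilde R_k$ equal to zero after $T$. The weights are symmetric, $Q,\tilde Q,G,\tilde R_k\ge0$, and $R_k\ge\lambda I$ for some $\lambda>0$.
\end{description}
The centralized and decentralized strategy sets are $\mathcal U_i^c=L^2_{\mathcal F}(0,T;\mathbb R^d)$ and $\mathcal U_i^d=L^2_{\mathcal F^i}(0,T;\mathbb R^d)$.

\medskip
\noindent\textbf{Problem 1.} Minimize $\Jsoc(u)$ over $u\in\prod_i\mathcal U_i^c$.

\begin{definition}
A strategy $\widetilde u\in\prod_i\mathcal U_i^d$ is \emph{$\varepsilon$-optimal} if $\Jsoc(\widetilde u)$ exceeds the infimum in Problem 1 by at most $N\varepsilon$.
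\end{definition}

\begin{remark}
These are the assumptions of \cite{NWW}, except that $\tilde R_k$ need not be uniformly positive. We have put $\xi_i$ into $\mathcal F_0^i$ so that states with random initial values are adapted. For deterministic $\xi_i$ the filtrations are the Brownian ones of \cite{NWW}.
\end{remark}

The proof has three steps.
\begin{itemize}
\item We write the optimality system with an abstract averaging operator $M$. It has exactly one solution, and an error of size $\eta$ in the system costs $O(\eta^2)$.
\item When $M$ is the expectation averaged over types, this system is the CC system.
\item When $M$ is the empirical mean, it is the optimality system of Problem 1. Copies of the CC solution satisfy it with $\eta=O(N^{-1/2}+\epsilon_N)$.
\end{itemize}
Compared with \cite{NWW}, this gives the following under (A1)--(A4).
\begin{enumerate}
\item No single agent is perturbed. The variational equations, their limits and the twelve error terms disappear, and the only asymptotic estimate left is the variance of an i.i.d.\ sum.
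\item The CC system (see Remark \ref{misprint} for its exact form) is well posed without smallness conditions. The nonlinear solvability result \cite[Theorem 3.2]{NWW} is therefore not needed, and we do not reprove it.
\item The loss per agent improves to $O(N^{-1}+\epsilon_N^2)$, and this order is attained.
\end{enumerate}
Sections 2, 3 and 4 carry out the three steps, and Section 5 concludes. The Appendix proves two standard lemmas.

\section{Stochastic delayed optimal control problem for a population}

\subsection{The optimality system}

A \emph{population} is a finite set of agents with weights $m_i>0$ of sum one, together with an averaging operator $M$. Each agent has a type, a filtration $\mathcal G^i$, a $\mathcal G^i$-Brownian motion $W_i$ and an initial state $\xi_i\in L^2(\mathcal G^i_0)$. We use three populations.
\begin{description}
\item[(a)] The \emph{team}: $N$ agents with $m_i=1/N$, $\mathcal G^i=\mathcal F$ and $(Mf)_i=f^{(N)}$.
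\item[(b)] The \emph{representatives}: one agent of each type $k$, with $m_k=\pi_k$, data $(\xi^{(k)},W^{(k)})$, the augmented filtration generated by these data, and $(Mf)_k=\sum_l\pi_l\E f_l$.
\item[(c)] An \emph{isolated agent}, with $M=0$.
\end{description}
Let $H^r=\prod_iL^2_{\mathcal G^i}(0,T;\mathbb R^r)$ and $H_T=\prod_iL^2(\mathcal G_T^i;\mathbb R^n)$, with the $i$-th inner product weighted by $m_i$. In each case $M$ is an orthogonal projection on these spaces. It commutes with $\tau_h$, hence with $\tau_h^*$, and with deterministic matrices that do not depend on the type.

Controls lie in $H^d$. States lie in $\mathcal X=H^n\times H_T$, where a continuous process $x$ is identified with $(x,x(T))$. Pairs consisting of a drift and a diffusion lie in $\mathcal P=H^n\times H^n$. Define $V:\mathcal P\to\mathcal X$, $\bA:\mathcal X\to\mathcal P$ and $\bB:H^d\to\mathcal P$ by
\begin{align*}
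V(f,g)_i(t)&=\int_0^tf_i\,ds+\int_0^tg_i\,dW_i,\\
\bA x&=\big(Ax+\hat A\tau_\delta x+\tilde A\tau_\delta Mx,\ 0\big),\\
\bB u&=\big(Bu+\hat B\tau_\theta u+\tilde B\tau_\theta Mu,\ Du+\hat D\tau_\theta u\big).
\end{align*}
Here and below, a matrix whose type index is omitted acts on each agent according to its type. For $P=(p,q)\in\mathcal P$,
\begin{equation}\label{adj}
\begin{aligned}
\bA^*P&=\big(A^\top p+\tau_\delta^*(\hat A^\top p+\tilde A^\top Mp),\ 0\big),\\
\bB^*P&=B^\top p+D^\top q+\tau_\theta^*(\hat B^\top p+\hat D^\top q+\tilde B^\top Mp).
\end{aligned}
\end{equation}
Extend $x^0$ and $u^0$ by zero to $t\ge0$. They then contribute the forcing term $\mathbf b=(b,\sigma)\in\mathcal P$, where
\[
b=(\hat A+\tilde A)x^0(t-\delta)+(\hat B+\tilde B)u^0(t-\theta),\qquad \sigma=\hat Du^0(t-\theta).
\]

For the cost, abbreviate $Q_S=QS+S^\top Q-S^\top QS$, so that $(I-SM)^*Q(I-SM)=Q-Q_SM$. Define $\tilde Q_{\tilde S}$ and $G_\Gamma$ in the same way, and put
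\begin{gather*}
\bar Q=Q+\tilde Q(\cdot+\delta),\qquad \bar S=Q_S+\tilde Q_{\tilde S}(\cdot+\delta),\qquad \bR=R+\tilde R(\cdot+\theta),\\
\bQ x=\big(\bar Qx-\bar SMx,\ Gx(T)-G_\Gamma Mx(T)\big).
\end{gather*}
The operators $\bQ$ on $\mathcal X$ and $\bR$ on $H^d$ are self-adjoint, and
\begin{equation}\label{pos}
\begin{aligned}
\langle\bQ x,x\rangle&=\|Q^{1/2}(I-SM)x\|^2+\|\tilde Q^{1/2}(I-\tilde SM)\tau_\delta x\|^2+\|G^{1/2}(I-\Gamma M)x(T)\|^2,\\
\langle\bR u,u\rangle&=\|R^{1/2}u\|^2+\|\tilde R^{1/2}\tau_\theta u\|^2.
\end{aligned}
\end{equation}
Hence $\bQ\ge0$ and $\bR\ge\lambda I$. The problem of the population is to minimize
\begin{equation}\label{J}
J(u)=\tfrac12\langle\bQ x,x\rangle+\tfrac12\langle\bR u,u\rangle,\qquad\text{where } x=\xi+V(\bA x+\bB u+\mathbf b).
\end{equation}
For the team this is Problem 1. Indeed, the constraint is \eqref{state}, and by \eqref{pos} the difference $\frac1N\Jsoc-J$ is a constant coming from $x^0$ and $u^0$.

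In this section $C$ depends only on $T$, $\lambda$ and the bounds on the coefficients. Clearly $\bA$, $\bB$ and $\bQ$ have norms at most $C$. We need two facts about $V$, which are proved in Appendices A and B.

\begin{lemma}\label{inv}
The operators $I-\bA V$ and $I-V\bA$ are invertible. Their inverses and $V$ have norms at most $C$. Consequently the same holds for the inverse of $I-V^*\bA^*=(I-\bA V)^*$.
\end{lemma}

\begin{lemma}\label{dual}
Let $(h,\phi)\in\mathcal X$ and $(p,q)\in\mathcal P$. If $dp_i=-h_i\,dt+q_i\,dW_i$ and $p_i(T)=\phi_i$ for all $i$, then $(p,q)=V^*(h,\phi)$. The converse holds if each $\mathcal G^i$ is the augmented filtration generated by $(\xi_i,W_i)$.
\end{lemma}

The \emph{optimality system} of the population, for $(x,u,P)\in\mathcal X\times H^d\times\mathcal P$, is
\begin{equation}\label{H}
x=\xi+V(\bA x+\bB u+\mathbf b),\qquad P=V^*(\bA^*P+\bQ x),\qquad \bR u+\bB^*P=0.
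\end{equation}
For any triple $(x,u,P)$, its \emph{residuals} $r_1,r_2,r_3$ are the left sides of these equations minus the right sides.

\begin{theorem}\label{stab}
Let \textup{(A1)--(A4)} hold. For each of the populations \textup{(a)--(c)}, system \eqref{H} has exactly one solution, and its control $\bar u$ is the unique minimizer of $J$. If a triple $(x,u,P)$ has residuals of norm at most $\eta$, then
\[
\|u-\bar u\|\le C\eta,\qquad 0\le J(u)-J(\bar u)\le C\eta^2.
\]
\end{theorem}

\begin{proof}
Put $L=(I-V\bA)^{-1}V=V(I-\bA V)^{-1}$. By Lemma \ref{inv}, for given $u$ the first two equations of \eqref{H} have the unique solution
\[
x[u]=x[0]+L\bB u,\qquad P[u]=L^*\bQ x[u].
\]
By \eqref{J}, $J$ is quadratic, with gradient and Hessian
\[
\nabla J(u)=\bR u+(L\bB)^*\bQ x[u]=\bR u+\bB^*P[u],\qquad \bH=\bR+(L\bB)^*\bQ L\bB\ge\lambda I.
\]
The third equation of \eqref{H} thus reads $\bH u+\nabla J(0)=0$, and it has exactly one solution $\bar u$. For every $u$,
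\begin{equation}\label{gap}
u-\bar u=\bH^{-1}\nabla J(u),\qquad J(u)-J(\bar u)=\tfrac12\big\langle\bH^{-1}\nabla J(u),\nabla J(u)\big\rangle.
\end{equation}
This proves the first assertion. For a triple with residuals $r_1,r_2,r_3$, subtracting the equations gives
\begin{gather*}
x-x[u]=(I-V\bA)^{-1}r_1,\qquad P-P[u]=(I-V^*\bA^*)^{-1}r_2+L^*\bQ(x-x[u]),\\
\nabla J(u)=r_3-\bB^*(P-P[u]).
\end{gather*}
So $\|\nabla J(u)\|\le C\eta$, and the estimates follow from \eqref{gap} and $\|\bH^{-1}\|\le1/\lambda$.
\end{proof}

\subsection{Decentralized strategy}

Let $\hat x,\hat u,\hat p$ be deterministic square-integrable functions, with $\hat x$ continuous. In \cite[Sections 2.2 and 4.1]{NWW}, agent $\mathcal A_i$ obtains its control from the Hamiltonian system
\begin{equation}\label{agent}
\left\{\begin{aligned}
&dx_i=\big[Ax_i+\hat A\tau_\delta x_i+\tilde A\tau_\delta\hat x+Bu_i+\hat B\tau_\theta u_i+\tilde B\tau_\theta\hat u+b\big]dt\\
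&\qquad\quad+\big[Du_i+\hat D\tau_\theta u_i+\sigma\big]dW_i,\\
&dp_i=-\big[A^\top p_i+\tau_\delta^*(\hat A^\top p_i+\tilde A^\top\hat p)+\bar Qx_i-\bar S\hat x\big]dt+q_i\,dW_i,\\
&x_i(0)=\xi_i,\qquad p_i(T)=Gx_i(T)-G_\Gamma\hat x(T),\\
&u_i=-\bR^{-1}\big[B^\top p_i+D^\top q_i+\tau_\theta^*(\hat B^\top p_i+\hat D^\top q_i+\tilde B^\top\hat p)\big].
\end{aligned}\right.
\end{equation}
The parameters called $\hat y_k$ and $y_2^k$ there enter only through $\hat p=\sum_k\pi_k(\hat y_k+y_2^k)$. Comparing \eqref{agent} with \eqref{adj} and Lemma \ref{dual}, we find:
\begin{description}
\item[(F)] If every agent of a population solves \eqref{agent}, then $(x,u,(p,q))$ satisfies \eqref{H} with $Mx,Mu,Mp$ replaced by $\hat x,\hat u,\hat p$. For the representatives the converse also holds.
\end{description}

\section{Consistency condition}

The parameters of \eqref{agent} are fixed by the CC system of \cite[Theorem 3.1]{NWW}. Its unknowns, for $1\le k\le K$, are square-integrable adapted processes $\alpha_k,v_k,\beta_k,\gamma_k,\check y_k,\check z_k$ and a deterministic function $\zeta_k$. It requires that $(x,u,p,q)=(\alpha_k,v_k,\beta_k,\gamma_k)$ solve \eqref{agent} for the $k$-th representative, and that
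\begin{align}
d\check y_k&=-\big[A_k^\top\check y_k+\tau_\delta^*(\hat A_k^\top\check y_k)+\bar Q\alpha_k\big]dt+\check z_k\,dW^{(k)},&\check y_k(T)&=G\alpha_k(T),\label{y}\\
d\zeta_k&=-\big[A_k^\top\zeta_k+\tau_\delta^*(\hat A_k^\top\zeta_k+\tilde A^\top\hat p)-\bar S\hat x\big]dt,&\zeta_k(T)&=-G_\Gamma\hat x(T),\label{zeta}
\end{align}
\begin{equation}\label{cc}
\hat x=\sum_k\pi_k\E\alpha_k,\qquad\hat u=\sum_k\pi_k\E v_k,\qquad\hat p=\sum_k\pi_k(\E\check y_k+\zeta_k).
\end{equation}

\begin{remark}\label{misprint}
In \cite{NWW} this system is displayed with $v_k$ eliminated. The expansion of $\tilde B\hat u(t-\theta)$ in that display omits the summand containing $\hat p$. We keep $\tilde B\hat u(t-\theta)$ whole, in agreement with the definitions of $\hat u$ and $v_k$ in that theorem and with the strategy in \cite[Section 4.1]{NWW}.
\end{remark}

\begin{theorem}\label{CC}
Let \textup{(A1)--(A4)} hold. The CC system has exactly one solution, and
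\begin{equation}\label{means}
(\hat x,\hat u,\hat p)=\sum_k\pi_k\E(\alpha_k,v_k,\beta_k).
\end{equation}
With these parameters, \eqref{agent} has exactly one solution $(x_i,\widetilde u_i,p_i,q_i)$ for each $\mathcal A_i$, and $\widetilde u_i\in\mathcal U_i^d$. The solutions with $i\in\mathcal I_k$ are independent copies of $(\alpha_k,v_k,\beta_k,\gamma_k)$.
\end{theorem}

\begin{proof}
The point is that \eqref{y} and \eqref{zeta} add up to the equation for $\beta_k$. Write $\bA_0,\bQ_0$ for the operators of an isolated agent.

\emph{Uniqueness.} Given a solution, put $Z=(\beta_k-\check y_k-\zeta_k,\ \gamma_k-\check z_k)$. Lemma \ref{dual} gives $Z=V^*\bA_0^*Z$, so $Z=0$ by Lemma \ref{inv}. Thus \eqref{cc} becomes \eqref{means}, and by (F) the triple $(\alpha,v,(\beta,\gamma))$ is the unique solution of \eqref{H} for the representatives. Equation \eqref{y} is equivalent to
\[
(I-V^*\bA_0^*)(\check y_k,\check z_k)=V^*\bQ_0\alpha_k,
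\]
so it has exactly one solution. Finally $\zeta_k=\beta_k-\check y_k$.

\emph{Existence.} Let $(\alpha,v,(\beta,\gamma))$ solve \eqref{H} for the representatives, and define $\hat x,\hat u,\hat p$ by \eqref{means}. Then \eqref{agent} holds by (F). Solve \eqref{y} as above and set $\zeta_k=\E(\beta_k-\check y_k)$. This gives \eqref{cc}, and taking expectations in the equation for $\beta_k-\check y_k$ gives \eqref{zeta}.

\emph{The agents.} The process $(\alpha_k,v_k,\beta_k,\gamma_k)$ is a nonanticipative measurable functional of $(\xi^{(k)},W^{(k)})$. The pairs $(\xi_i,W_i)$, $i\in\mathcal I_k$, are independent copies of these data. Evaluating the functional at them gives independent, $\mathcal F^i$-adapted solutions of \eqref{agent}. The difference of two solutions for $\mathcal A_i$ solves \eqref{H} for an isolated agent with $\xi=0$ and $\mathbf b=0$, so it vanishes by Theorem \ref{stab}.
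\end{proof}

\section{Asymptotic $\varepsilon$-optimality}

From now on $(x_i,\widetilde u_i,p_i,q_i)$ is given by Theorem \ref{CC}. Thus $\widetilde u$ is the decentralized strategy of \cite{NWW}, and $x_i$ is the auxiliary state in \eqref{agent}. The cost $\Jsoc(\widetilde u)$ is evaluated along the realized state, which solves \eqref{state} and was denoted by $x[\widetilde u]$ above.

\subsection{Approximation of the averages}

Put $e_x=x^{(N)}-\hat x$, $e_u=\widetilde u^{(N)}-\hat u$ and $e_p=p^{(N)}-\hat p$.

\begin{lemma}\label{lln}
Let \textup{(A1)--(A4)} hold. Then
\[
\E\Big[\int_0^T\big(|e_x|^2+|e_u|^2+|e_p|^2\big)dt+|e_x(T)|^2\Big]\le C\big(N^{-1/2}+\epsilon_N\big)^2.
\]
\end{lemma}

\begin{proof}
Regard $Y_i=(x_i,\widetilde u_i,p_i,x_i(T))$ and $Y^{(k)}=(\alpha_k,v_k,\beta_k,\alpha_k(T))$ as random elements of the Hilbert space $L^2(0,T;\mathbb R^{2n+d})\times\mathbb R^n$, and let $\|\cdot\|$ be the mean-square norm. By \eqref{means}, the vector to be estimated is
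\[
\sum_k\frac1N\sum_{i\in\mathcal I_k}(Y_i-\E Y_i)+\sum_k(\pi_k^{(N)}-\pi_k)\E Y^{(k)}.
\]
Each inner sum has at most $N$ terms, which are centered and independent, hence orthogonal. The norm is therefore at most $(N^{-1/2}+\epsilon_N)\sum_k\|Y^{(k)}\|$, and $Y^{(k)}$ does not depend on $N$.
\end{proof}

\subsection{Asymptotic optimality}

\begin{theorem}\label{main}
Let \textup{(A1)--(A4)} hold. Problem 1 has a unique minimizer $\bar u$, and
\begin{equation}\label{rate}
0\le\frac1N\Big(\Jsoc(\widetilde u)-\Jsoc(\bar u)\Big)\le C\Big(\frac1N+\epsilon_N^2\Big).
\end{equation}
The same upper bound holds for $\frac1N\sum_i\E\int_0^T|\widetilde u_i-\bar u_i|^2dt$. In particular $\widetilde u$ is $O(N^{-1/2}+\epsilon_N)$-optimal, which is \textup{\cite[Theorem 4.1]{NWW}}.
\end{theorem}

\begin{proof}
Work in the team. By (F), the triple $(x,\widetilde u,(p,q))$ satisfies \eqref{H} with $\hat x,\hat u,\hat p$ in place of $Mx=\hat x+e_x$, $M\widetilde u=\hat u+e_u$ and $Mp=\hat p+e_p$. Its residuals are therefore
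\[
r_1=-V\big(\tilde A\tau_\delta e_x+\tilde B\tau_\theta e_u,\ 0\big),\quad
r_2=V^*\big(\bar Se_x-\tau_\delta^*(\tilde A^\top e_p),\ G_\Gamma e_x(T)\big),\quad
r_3=\tau_\theta^*(\tilde B^\top e_p).
\]
Since the weights $m_i$ sum to one, Lemmas \ref{inv} and \ref{lln} bound their norms by $\eta=C(N^{-1/2}+\epsilon_N)$. Theorem \ref{stab} now gives both estimates. The last assertion follows from $N^{-1}+\epsilon_N^2\le N^{-1/2}+\epsilon_N$.
\end{proof}

\begin{remark}
The order in \eqref{rate} is attained. Take $n=d=1$, $T=\theta=1$, $u^0=0$ and $B=G=\Gamma=R_k=\tilde R_k=1$ on $[0,1]$, with all other coefficients zero. Then \eqref{H} is solved by the constant control $u=-p=-\frac12(I-M)\xi$, with $q=0$. With $\mu=\sum_k\pi_k\E\xi^{(k)}$, this gives
\[
\bar u_i=-\tfrac12(\xi_i-\xi^{(N)}),\qquad \widetilde u_i=-\tfrac12(\xi_i-\mu).
\]
The two strategies have the same terminal cost, and $\sum_i\bar u_i=0$. So the loss per agent is $\frac18\E|\xi^{(N)}-\mu|^2$. If $K=2$ and the $\xi_i$ are independent with mean $k_i$ and variance one, it equals $\frac18(N^{-1}+\epsilon_N^2)$.
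\end{remark}

\begin{remark}
States and averages are excluded from the diffusion in \cite[Remark 1.2]{NWW}, because averages of martingale integrands would have to be estimated. (For a model without delay that allows $x_i$ and $x^{(N)}$ there, see \cite{FHH}.) Suppose that
\[
Fx_i+\hat Fx_i(t-\delta)+\tilde Fx^{(N)}(t-\delta)+\tilde Du^{(N)}(t-\theta),
\]
with bounded deterministic coefficients, is added to the diffusion in \eqref{state}. This changes only the second components of $\bA$, $\bB$ and $\mathbf b$, so Lemma \ref{inv} and Theorem \ref{stab} keep their proofs. Let each agent use its copy of the representatives' solution of \eqref{H}. The residuals are then uniformly bounded linear functions of $e_x,e_x(T),e_u,e_p$ and $q^{(N)}-\sum_k\pi_k\E\gamma_k$. Lemma \ref{lln} covers the last quantity once $q_i$ is appended to $Y_i$. Hence \eqref{rate} holds for this strategy too.
\end{remark}

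\section{Conclusion}

Under (A1)--(A4), the identity $\beta_k=\check y_k+\zeta_k$ turns the CC system of \cite{NWW} into the optimality system of a uniformly convex problem. That system differs from the one of the $N$-agent team only in the averaging operator. One stability estimate therefore gives both the well-posedness of the CC system and a loss per agent of order $N^{-1}+\epsilon_N^2$.

\section{Appendix}

\noindent\textbf{Appendix A. Proof of Lemma \ref{inv}.}
Let $y=V(f,g)$. The Cauchy--Schwarz inequality and the It\^o isometry give
\[
\E|y_i(t)|^2\le2(T+1)\,\E\int_0^t\big(|f_i|^2+|g_i|^2\big)ds,\qquad 0\le t\le T,
\]
so $\|V\|\le C$. For $\rho>0$ put $\|f\|_\rho^2=\sum_im_i\E\int_0^Te^{-\rho t}|f_i|^2dt$. Multiplying the inequality by $m_ie^{-\rho t}$, integrating and summing, we get
\[
\|y\|_\rho^2\le\frac{2(T+1)}{\rho}\,\|(f,g)\|_\rho^2.
\]
Both $M$ and $\tau_\delta$ are contractions for $\|\cdot\|_\rho$, and $\bA$ ignores the terminal component. Hence $\|\bA y\|_\rho\le a\|y\|_\rho$, where $a>0$ depends only on the bounds on the coefficients. For $\rho=8a^2(T+1)$ we obtain $\|\bA V\|_\rho\le\frac12$. The Neumann series then shows that $I-\bA V$ is invertible, with $\|(I-\bA V)^{-1}\|\le2e^{\rho T/2}$ in the original norm. Finally, $(I-V\bA)^{-1}=I+V(I-\bA V)^{-1}\bA$. \qed

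\medskip
\noindent\textbf{Appendix B. Proof of Lemma \ref{dual}.}
Let $y=V(f,g)$. By Doob's inequality, $\sup_t|y_i|$ and $\sup_t|p_i|$ are square-integrable. So the stochastic integrals in It\^o's formula for $p_i^\top y_i$ have mean zero, and
\[
\E\big[\phi_i^\top y_i(T)\big]+\E\int_0^Th_i^\top y_i\,dt=\E\int_0^T\big(p_i^\top f_i+q_i^\top g_i\big)dt.
\]
Summing with the weights $m_i$ gives $\langle(h,\phi),V(f,g)\rangle=\langle(p,q),(f,g)\rangle$, which is the first assertion.

For the converse, the martingale representation theorem gives a square-integrable adapted $q_i'$ such that
\[
\phi_i+\int_0^Th_i\,dt=c_i+\int_0^Tq_i'\,dW_i,\qquad c_i\in L^2(\mathcal G_0^i).
\]
Then $p_i'(t)=c_i-\int_0^th_i\,ds+\int_0^tq_i'\,dW_i$ solves the backward equation. By the first assertion $(p',q')=V^*(h,\phi)$, so $V^*(h,\phi)$ solves it. \qed

\end{document}
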